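# DENOISING WITHOUT A NOISE MODEL: TEMPORAL CAUSAL REPRESENTATIONS ARE IDENTIFIABLE UNDER UNKNOWN DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identification results for temporal causal representations usually require observation noise to be known or independent between frames. Sensor drift and colored noise satisfy neither requirement. We show that both can be dropped when $d$ latent variables are observed in $p\ge 2d+1$ dimensions. For almost every decoder in a sufficiently flexible analytic family, the law of the clean sequence is identified, up to a discrete offset, in three settings:

- The additive noise is a completely arbitrary process, and no block of frames is independent of the remaining frames and the auxiliary input. One binary action can ensure this.
- The noise is time-reversible and the latent transition is not.
- The noise is symmetric about zero. No condition on the dynamics is then needed.

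Identification holds against every $d$-dimensional competing model. The first dependence condition is necessary, as is the second when there is no auxiliary input. The result fails for an open set of decoders when $p=d+1$. For sparse Gaussian transitions, we construct an estimator that never models the noise. It consistently recovers the latent transition law, the mechanisms, and both temporal graphs.

## 1 INTRODUCTION

Causal representation learning aims to explain raw measurements through a few variables and the mechanisms that connect them (Schölkopf et al., 2021). Auxiliary inputs can make these variables identifiable (Khemakhem et al., 2020), and so can sparse dependence on past states and actions (Lachapelle et al., 2022; 2026). Such proofs first remove the observation noise and then analyze the clean process. The first step uses a known noise law, a Gaussian noise model, or independence of the noise over time (Hälvä et al., 2021).

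Latent Denoising with Mechanism Sparsity (LDMS; Anonymous, 2027) treats noise removal as a separate module. Its observation model asks only that the noise be independent of the latent sequence. Its guarantees are conditional: the mechanisms and graphs are recovered *if* a Wasserstein discrepancy $\mathfrak D_n$ between denoised and clean transitions tends to zero, in coordinates that are already aligned with the truth.

This leaves a prior question. When the noise is unknown and has its own dynamics, do the data determine the clean transition law at all? A temporal dependence in the observations could come from a causal edge or from the memory of a sensor.

We answer this question using the geometry of the decoder. The noise can be cancelled between two candidate explanations, which leaves an identity between sums of their clean signals. When $p\ge 2d+1$, a point on a generic $d$-dimensional manifold can almost surely be separated from its sum with a point of *any* other $d$-dimensional set. The only exception is an exchange of summands between translated copies of the manifold. This reduces denoising to unique factorization of polynomials.

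We make three contributions. First, we describe all $d$-dimensional explanations of the data under arbitrary, reversible, and symmetric noise (Theorem 1), for almost every decoder (Theorem 2). Second, we give an estimator whose fitted latent law satisfies $\mathfrak D_n\to0$ and whose graphs are eventually exact, with no alignment assumed (Theorem 3). Third, we show that the dependence conditions cannot be removed and that $p>d$ alone is insufficient (Propositions 2 and 3).

## 2 RELATED WORK

The closest results concern deconvolution with unknown noise. Gassiat et al. (2022) identify a signal when the noise splits into two independent blocks. Both the true and the competing signal must have lighter-than-Gaussian tails and satisfy a nonvanishing condition on their complex Laplace transforms. Capitao-Miniconi et al. (2023) use this framework to estimate supports. Hälvä et al. (2021) weaken the tail condition and apply it to nonlinear ICA with i.i.d. noise. One can obtain a result for dependent noise by taking the auxiliary input as one block. For a binary input, however, this requires two entire functions of several variables to have disjoint zero sets. We replace such requirements by a necessary and sufficient dependence condition on the true model alone. Fu et al. (2026) allow state-dependent noise, but require conditionally independent frames and injective operators.

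For symmetric noise, Delaigle & Hall (2016) estimate a univariate law from its Fourier phase, assuming that it is the least variable law with that phase. Law et al. (2017) develop phase-based discrepancies, and Hayes (1982) proves phase uniqueness for finite arrays without symmetric factors. We prove phase uniqueness, among $d$-dimensional laws and up to a discrete offset, for every density on a generic manifold.

Several of our tools are established. Noise cancellation and coprimality come from multichannel blind deconvolution (Xu et al., 1995; Harikumar & Bresler, 1999), and our contrast follows Gassiat et al. (2022). The genericity proof is a dimension count in the style of Sauer et al. (1991). We find grids with the counting argument of Kővári et al. (1954). The passage from a clean law to a sparse graph adapts Khemakhem et al. (2020) and Lachapelle et al. (2022). The main new ingredient is Lemma 2.

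## 3 MODEL AND ESTIMATION METHOD

### 3.1 Observation Model and Noise Classes

We observe an auxiliary input $A\in\mathbb R^q$, which may be constant, and a window $X=(X^1,\dots,X^T)$ with

$$X^t=S^t+\epsilon^t,\qquad S^t=g(Z^t)\in\mathbb R^p,\qquad Z^t\in\mathbb R^d. \tag{1}$$

The noise window $\epsilon=(\epsilon^1,\dots,\epsilon^T)$ is independent of $(A,Z)$. Its frames and coordinates may be dependent, and it need not have moments. We assume only that $J\epsilon\overset d=\epsilon$ for one of the maps $J$ in Table 1. The first row places no restriction on the noise law.

Table 1: Noise classes and the corresponding condition on the true latent law.

| Noise class | Map $J$ | Condition $(\mathrm C_J)$ |
|---|---|---|
| Arbitrary | $Jx=x$ | There is no nonempty $I\subseteq\{1,\dots,T\}$ with $(Z^t)_{t\in I}$ independent of $(A,(Z^t)_{t\notin I})$ |
| Reversible ($T=2$) | $J(x^1,x^2)=(x^2,x^1)$ | $(Z^1,Z^2)$ and $(Z^2,Z^1)$ have different laws |
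| Symmetric | $Jx=-x$ | None |

The reversible class contains i.i.d. noise, stationary reversible Markov noise, random sensor offsets, and independent sums of these. The symmetric class contains every centered Gaussian process and every linear filter of independent symmetric shocks.

An *explanation* of the data is a triple $(A',S',\epsilon')$ such that $\epsilon'$ is independent of $(A',S')$, $J\epsilon'\overset d=\epsilon'$, and $(A',S'+\epsilon')\overset d=(A,X)$. We call $S'$ *$d$-dimensional* if its frames lie almost surely in a Borel set of $\sigma$-finite Hausdorff measure $\mathcal H^d$. This covers every locally Lipschitz decoder with at most $d$ inputs and any latent law. The competing decoder need not be injective, smooth, or generic.

### 3.2 Decoders in Additive General Position

Let $\mathcal D\subseteq\mathbb R^d$ be open and nonempty, let $g:\mathcal D\to\mathbb R^p$ be real analytic, and put $\mathcal M=g(\mathcal D)$. The set $\mathcal D$ need not be connected, so piecewise analytic decoders are included. A *relation* among distinct points $z_1,\dots,z_n\in\mathcal D$ is a vector $c\in\mathbb Q^n$ with

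$$\sum_i c_i=0,\qquad \sum_i c_i\,g(z_i)=0 .$$

**Definition 1.** *The decoder $g$ is in* additive general position *if, for every $n\le N_d:=8(2d+1)^2$, any $n$ distinct points have at most $nd/(2d+1)$ linearly independent relations.*

The case $n=2$ says that $g$ is injective.

**Assumption 1** (Decoder and latent marginals)**.** *The decoder is in additive general position, and each $Z^t$ has a Lebesgue density on $\mathcal D$.*

The latent sequence need not be Markov or stationary, and it need not have a joint density.

### 3.3 Noise Cancellation

Let $\psi(\alpha,s)=\mathbb E\,e^{i\alpha^\top A+is^\top S}$. Define $\psi'$ in the same way from $(A',S')$, and let $\psi_\epsilon$ be the characteristic function of the noise.

**Lemma 1** (Cross relation)**.** *Let $(A',S',\epsilon')$ be an explanation. Suppose either that $\mathbb Ee^{c\|S\|}$ and $\mathbb Ee^{c\|S'\|}$ are finite for some $c>0$, or that $\psi_\epsilon\neq0$ on a dense set. Then*

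$$\psi(\alpha,s)\,\psi'(0,Js)=\psi'(\alpha,s)\,\psi(0,Js)\qquad\text{for all }\alpha,s. \tag{2}$$

Equivalently, $(A,S+J\widetilde S')\overset d=(A',S'+J\widetilde S)$, where tildes denote independent copies. Neither noise law appears in this identity.

### 3.4 Sparse Temporal Model and Estimator

For estimation we take $T=2$ and use Gaussian transitions, as LDMS does. Latent coordinates are scaled to have unit innovation variance. Fix $L>1$ and a compact action set $\mathcal A=\prod_{k=1}^q\mathcal A_k\subset\mathbb R^q$. A model $\theta=(g_\theta,f_\theta,\pi_\theta,\omega_\theta)$ draws $Z^1\sim\pi_\theta$, $A\sim\omega_\theta$, and $\eta\sim\mathcal N(0,I_d)$ independently, and sets

$$Z^2=f_\theta(Z^1,A)+\eta,\qquad S^t_\theta=g_\theta(Z^t). \tag{3}$$

The nonparametric class $\mathcal K$ consists of all such models for which:

- $g_\theta:\mathbb R^d\to\mathbb R^p$ is $L$-bi-Lipschitz and $\|g_\theta(0)\|\le L$;
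- $f_\theta$ is $L$-Lipschitz and $\|f_\theta(0,a)\|\le L$ for all $a$;
- $\int e^{\|z\|/L}d\pi_\theta\le L$, and $\omega_\theta$ is a law on $\mathcal A$.

Set $(G_z)_{ij}=1$ if the $i$th mechanism depends on $z_j$, and $(G_a)_{ik}=1$ if it depends on $a_k$. Write $G(\theta)=(G_z,G_a)$, and let $|G(\theta)|$ be the total number of edges.

Let $\widehat\chi_n$ be the empirical characteristic function of $n$ independent copies of $(A,X)$. Let $\psi_\theta$ be the characteristic function of $(A,S_\theta)$ under $\theta$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^{q+2p}$. Define

$$\mathcal C_n(\theta)=\big\|\widehat\chi_n(\alpha,s)\,\psi_\theta(0,Js)-\widehat\chi_n(0,Js)\,\psi_\theta(\alpha,s)\big\|_{L^2(\gamma)}. \tag{4}$$

This is a Gaussian-kernel discrepancy between two laws: observations perturbed by model samples, and model samples perturbed by observations. Given a slack $\tau>0$, the estimator is any sparsest model that fits:

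$$\widehat\theta\in\arg\min\big\{|G(\theta)|:\ \theta\in\mathcal K,\ \ \mathcal C_n(\theta)\le 2n^{-1/2}+\tau\big\}. \tag{5}$$

## 4 THEORETICAL ANALYSIS

We first solve the cross relation, then show that Assumption 1 is generic, and finally analyze the estimator. Proofs are in Appendix B.

### 4.1 Identification of the Clean Sequence

**Lemma 2** (Separation of sums)**.** *Let $g$ be in additive general position, let $\kappa\in\{1,-1\}$, and let $R\subseteq\mathbb R^p$ be a Borel set of $\sigma$-finite $\mathcal H^d$ measure. There are a countable set $\Lambda\subset\mathbb R^p$, a Borel map $\ell:\mathbb R^p\to\Lambda\cup\{*\}$, and a universally measurable set $\Gamma\subseteq\mathcal M\times R$ with the following properties.*

*(i) For every $x'\in R$, we have $(g(z),x')\in\Gamma$ for almost every $z\in\mathcal D$.*

*(ii) Suppose $(x,x'),(y,y')\in\Gamma$ and $x+x'=\kappa y+y'$. Then either $\kappa=1$ and $(x,x')=(y,y')$, or*

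$$v:=\ell(x')\in\Lambda,\qquad x'=\kappa y+v,\qquad y'=x+v. \tag{6}$$

If other coincidences were frequent, $\mathcal M-\kappa\mathcal M$ would contain a large grid of points $b_j-a_i$. An $m\times m$ grid imposes $(m-1)^2$ relations on at most $2m^2$ points. The ratio approaches $1/2$, whereas Definition 1 allows only $d/(2d+1)$.

**Theorem 1** (Identification under unknown dependent noise)**.** *Suppose Assumption 1 and $(\mathrm C_J)$ hold. If $S'$ is $d$-dimensional and $(A',S')$ satisfies* (2)*, then*

$$(A',S')\overset d=(A,S+V) \tag{7}$$

*for a countably valued random vector $V$ independent of $(A,S)$. In particular,* (7) *holds for every $d$-dimensional explanation covered by Lemma 1.*

The offset cannot be excluded in this generality. If the noise contains an independent discrete $J$-invariant component, that component can be moved into the signal without changing its dimension. The next result gives two ways to reduce the offset to a constant.

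**Corollary 1** (Reduction to the noiseless problem)**.** *In the setting of Theorem 1:*

*(a) No frame of $S'$ is carried by an $\mathcal H^d$-null set, so no smaller latent dimension fits.*

*(b) If $S$ has finite variance, the total variance of $S'$ is at least that of $S$, with equality only when $V$ is constant.*

*(c) Suppose each $Z^t$ has support $\mathbb R^d$ and $S'^t=g'(Z'^t)$. Suppose $g$ and $g'$ are defined on $\mathbb R^d$ and are homeomorphisms onto closed sets. Then there are $v\in\mathbb R^p$ and a homeomorphism $h$ of $\mathbb R^d$ such that*

$$g'\circ h=g+v,\qquad (A',Z'^1,\dots,Z'^T)\overset d=(A,h(Z^1),\dots,h(Z^T)). \tag{8}$$

Equation (8) says that the two noiseless models have the same law after a shift of the decoder. Noiseless identifiability theorems for such models, including those of Lachapelle et al. (2026), therefore carry over to the noise classes in Table 1 under our assumptions.

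### 4.2 Genericity of the Decoder Condition

Call an analytic feature map $\phi:\mathcal D\to\mathbb R^M$ *flexible* if its values at any $N_d$ distinct points are linearly independent.

**Theorem 2** (Almost every decoder)**.** *Let $p\ge2d+1$, let $g_0:\mathcal D\to\mathbb R^p$ be analytic, and let $\phi$ be flexible. For Lebesgue-almost every $W\in\mathbb R^{p\times M}$, the decoder $g_0+W\phi$ is in additive general position.*

The exceptional set does not depend on the latent law, the noise, the window length, or the competitor.

By polynomial interpolation, the features $z^\beta e^{-\|z\|^2}$ with $|\beta|<N_d$ are flexible. Thus any piecewise analytic decoder, such as a ReLU network, qualifies after an arbitrarily small smooth perturbation. Amir et al. (2023, Theorem 3.3) show that almost every layer of width $2n(d+1)+1$ with an analytic nonpolynomial activation separates signed measures on $\mathbb R^d$ with at most $n$ atoms. For $n=N_d$ this gives flexibility. Hence almost every one-hidden-layer tanh or softplus decoder of that width, which is $O(d^3)$, also qualifies.

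### 4.3 Consistency and Graph Recovery

Let $\theta_\star=(g,f,\pi,\omega)\in\mathcal K$ be the true model. Put $G^\star=G(\theta_\star)$ and $\mathsf P=\pi\otimes\omega$. We use variability conditions of the kind introduced by Lachapelle et al. (2022).

**Assumption 2** (Mechanism variability)**.** *The law $\pi$ has a positive density, $\omega$ has support $\mathcal A$, $f$ is $C^1$ in $z$, and every latent coordinate has a parent. The Jacobians $D_zf(z,a)$ span all matrices supported on $G_z^\star$. For each $k$, the differences $f(z,a)-f(z,a')$, with $a,a'$ differing only in coordinate $k$, span all vectors supported on column $k$ of $G_a^\star$.*

Two coordinates are *twins* if they have the same latent parents, auxiliary parents, and children. An *alignment* is a map $h(z)=Bz+b$ in which $B$ is orthogonal and $B_{li}=0$ unless $l$ and $i$ are twins. If no two distinct coordinates are twins, an alignment only changes signs and origins.

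For a model $\theta$ and an alignment $h$, put $f_\theta^h(z,a)=h^{-1}(f_\theta(h(z),a))$. Let $\mu_{\theta,h}^a$ be the law of $(h^{-1}(Z^1),h^{-1}(Z^2))$ generated by $\theta$ with action $a$. Let $\mu^a_\star$ be the true law of $(Z^1,Z^2)$ with that action. The LDMS discrepancy of the fitted latent law is

$$\mathfrak D(\theta,h)^2=\int W_2^2(\mu_{\theta,h}^a,\mu_\star^a)\,d\omega(a).$$

**Theorem 3** (Recovery of mechanisms and both graphs)**.** *Let $\theta_\star$ satisfy Assumptions 1 and 2 and $(\mathrm C_J)$. For all $r,\zeta>0$ there is $c>0$ with the following property. Let the noise have any $J$-invariant law with $\mathbb P(\|\epsilon\|\le r)\ge7/8$, and let $2n^{-1/2}+\tau\le c$. With probability at least $1-e^{-n\tau^2/8}$, problem* (5) *is feasible and every solution satisfies, after relabeling its latent coordinates,*

$$G(\widehat\theta)=G^\star,\qquad \mathfrak D(\widehat\theta,h)+\big\|f^h_{\widehat\theta}-f\big\|_{L^2(\mathsf P)}+\big\|g_{\widehat\theta}\circ h-g-v\big\|_{L^2(\pi)}\le\zeta \tag{9}$$

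*for some alignment $h$ and some $v\in\mathbb R^p$.*

Every noise law meets the quantile condition for some $r$, and the estimator does not use $r$. With $\tau=n^{-1/4}$, the graph error probability is at most $e^{-\sqrt n/8}$ for all large $n$, and the errors in (9) tend to zero almost surely. The estimator needs no threshold on mechanism strengths.

## 5 EXAMPLES AND SHARPNESS

**Gaussian transitions.** The conditions in Table 1 are mild in model (3).

**Proposition 1.** *Suppose $\pi$ has a positive density, $\omega$ has support $\mathcal A$, and $f$ is $C^1$ in $z$. The condition for arbitrary noise holds whenever $G_z^\star$ and $G_a^\star$ each contain an edge. Without actions, the condition for reversible noise holds unless $f$ is affine with a symmetric Jacobian.*

Thus one binary action on one latent coordinate of a temporal model removes an arbitrary noise process from all $p$ sensors. Without actions, any nonlinear mechanism or any one-way edge removes arbitrary reversible noise.

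**Necessity of dependence.** When a condition fails, part of the signal is itself admissible noise.

**Proposition 2.** *Let Assumption 1 hold. Suppose $(\mathrm C_J)$ fails, either for arbitrary noise or for reversible noise with constant $A$. Then, for every noise law in the class, some $d$-dimensional explanation violates* (7)*.*

**Observation dimension.** One might expect any positive codimension to suffice for a generic decoder. This is false.

**Proposition 3.** *Let $p=d+1$, $T=1$, and $J$ be the identity. There is a nonempty set of analytic embeddings, open for the uniform $C^1$ distance, with the following property. For each decoder in the set, there are a binary input, positive conditional latent densities satisfying $(\mathrm C_J)$, and a noise law for which some $d$-dimensional explanation violates* (7)*. Both signals have exponential moments.*

The bound $p\ge2d+1$ is therefore optimal for arbitrary noise when $d=1$.

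## 6 LIMITATIONS AND FUTURE WORK

We do not settle the range $d+2\le p\le2d$. It includes the synthetic LDMS benchmarks, where $d=10$ and $p=20$. Exactly piecewise affine decoders are not in additive general position. The noise must be additive in observation space and independent of the states and inputs.

Theorem 3 recovers the latent law and the mechanisms, but not the latent state behind an individual noisy frame. Its constant comes from compactness, and its estimator requires global optimization. Explicit rates, efficient algorithms, and empirical evaluation remain to be developed.

## A NOTATION

For a fixed sign $\kappa$, a pair $(x,y)\in\mathcal M^2$ is *admissible* if $\kappa=-1$ or $x\ne y$. We identify points of $\mathcal M$ with their preimages under $g$. The symbol $[x]$ denotes a basis vector in the space of finite formal rational combinations of points of $\mathcal M$. For an admissible pair, $[x]-\kappa[y]$ is nonzero and its coefficients sum to $1-\kappa$.

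We use two measurability facts (Kechris, 1995, Theorems 18.10 and 21.10). A Borel subset of a product of Euclidean spaces with countable sections has a Borel projection and a Borel selection. Every projection of a Borel set is universally measurable.

## B PROOFS

### B.1 Proof of Lemma 1

*Proof.* Equality of the observed laws and $J$-invariance of both noises give

$$\psi(\alpha,s)\psi_\epsilon(s)=\psi'(\alpha,s)\psi_{\epsilon'}(s),\qquad \psi(0,Js)\psi_\epsilon(s)=\psi'(0,Js)\psi_{\epsilon'}(s).$$

Multiply the first equation by $\psi'(0,Js)$ and the second by $\psi'(\alpha,s)$, and subtract. This proves (2) wherever $\psi_\epsilon(s)\ne0$. If that set is dense, continuity finishes the proof. In any case the set contains a neighborhood of zero. Under the moment condition both sides of (2) are real analytic in $s$, so they agree everywhere. □

### B.2 Finite Fibers and Null Sets

**Lemma 3.** *Let $g$ be in additive general position and let $\kappa\in\{1,-1\}$.*

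*(a) Each $e\in\mathbb R^p$ equals $x-\kappa y$ for only finitely many admissible pairs. In particular, distinct translates of $\mathcal M$ have finite intersection.*

*(b) Let $\mathcal H^d(N)=0$. For almost every $z\in\mathcal D$, we have $g(z)\notin N$, and $g(z)-\kappa y\notin N$ for every $y$ such that $(g(z),y)$ is admissible.*

*Proof.* (a) For fixed $e$, either member of a pair determines the other, so each point occurs in at most two pairs. If there were infinitely many pairs, we could choose $2d+2$ of them with no point shared between pairs. The vectors $e_i=[x_i]-\kappa[y_i]$ are then linearly independent. Hence the differences $e_i-e_1$ give $2d+1$ independent relations on at most $4d+4$ points. This contradicts Definition 1, because $(2d+1)^2>d(4d+4)$.

(b) Let $F$ be an analytic map with finite fibers on an open Euclidean set. We claim that every analytic submanifold $\Sigma$ of its domain is a countable union of sets on which $F$ has a Lipschitz inverse.

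We use induction on $j=\dim\Sigma$. The case $j=0$ is immediate. For $j\geq1$, it suffices to work in one connected analytic chart. The maximal rank of $F|_\Sigma$ is $j$, since otherwise the constant-rank theorem would give an infinite fiber. The sum $\Delta$ of squared $j\times j$ minors of its Jacobian is therefore a nonzero analytic function. Near a point with $\Delta\neq0$, the map $F|_\Sigma$ has a Lipschitz inverse, and countably many such neighborhoods cover $\{\Delta\neq0\}$. Each zero of $\Delta$ has finite order, so it lies in one of the countably many sets

$$\{\partial^\beta\Delta=0,\ \nabla\partial^\beta\Delta\ne0\}.$$

These are analytic submanifolds of dimension $j-1$, and the induction hypothesis applies to them.

The claim shows that $F^{-1}(N)$ is $\mathcal H^d$-null. Apply this to $F=g$, and then to $F(z,w)=g(z)-\kappa g(w)$ on the open set of admissible pairs. In the second case, project onto $z$. A projection preserves $\mathcal H^d$-null sets, and $\mathcal H^d$ on $\mathbb R^d$ is Lebesgue measure. □

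### B.3 Proof of Lemma 2

*Proof.* We may enlarge $R$, so assume $\mathcal H^d(R)>0$. Choose a probability measure $\rho$ on $R$ with the same null sets as $\mathcal H^d|_R$. It has no atoms. Put

$$\Lambda=\{v:\ \rho(v+\mathcal M)>0\ \text{ or }\ \rho(v-\mathcal M)>0\}.$$

By Lemma 3(a), the sets $v+\mathcal M$ are pairwise disjoint up to $\rho$-null sets, and so are the sets $v-\mathcal M$. Hence $\Lambda$ is countable. Define $\ell(x')=v$ if $v$ is the unique element of $\Lambda$ with $x'\in v+\kappa\mathcal M$, and $\ell(x')=*$ otherwise.

Let $E$ be the set of $(a,b)\in R^2$ for which some admissible pair $(x,y)$ satisfies

$$x-\kappa y=b-a,\qquad a+x\notin\Lambda,\qquad a-\kappa y\notin\Lambda. \tag{10}$$

There are finitely many such pairs for each $(a,b)$. So $E$ is Borel, and we can select a Borel solution $(x(a,b),y(a,b))$ on $E$.

*Step 1: the selected points have no atoms along rows or columns.* In (10) we have $a+x=b+\kappa y$ and $a-\kappa y=b-x$, and neither vector lies in $\Lambda$. Thus each of the following four sets is $\rho$-null:

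$$b\in(a+x)-\kappa\mathcal M,\qquad b\in(a-\kappa y)+\mathcal M,$$
$$a\in(b-x)+\kappa\mathcal M,\qquad a\in(b+\kappa y)-\mathcal M .$$

Fix $a\in R$ and $c\in\mathcal M$. The first two inclusions show that

$$\rho\big\{b:\ (a,b)\in E,\ c\in\{x(a,b),y(a,b)\}\big\}=0. \tag{11}$$

The last two give the same statement with $b$ fixed and $a$ varying.

*Step 2: $E$ is null.* Suppose $\delta=(\rho\otimes\rho)(E)>0$. Set $m=4d+2$ and draw $a_1,\dots,a_m,b_1,\dots,b_m$ independently from $\rho$. Write $E_a$ and $E^b$ for the sections of $E$. Two applications of Jensen's inequality give

$$\mathbb P\big((a_i,b_j)\in E\text{ for all }i,j\big)=\mathbb E\Big[\rho\Big(\bigcap_jE^{b_j}\Big)^m\Big]\ge\Big(\int\rho(E_a)^m\,d\rho(a)\Big)^m\ge\delta^{m^2}>0 .$$

On this event, let $(x_{ij},y_{ij})$ be the pair selected for $(a_i,b_j)$.

Almost surely, two different cells $(i,j)$ and $(k,l)$ share no point. If $j\ne l$, condition on every variable except $b_l$ and apply (11) to the points of cell $(i,j)$. If $j=l$, condition on every variable except $a_k$ and use the version of (11) with $b$ fixed.

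Fix an outcome with these properties. The vectors $e_{ij}=[x_{ij}]-\kappa[y_{ij}]$ are linearly independent. Since $x_{ij}-\kappa y_{ij}=b_j-a_i$, the vectors

$$e_{ij}-e_{i1}-e_{1j}+e_{11},\qquad 2\le i,j\le m,$$

are $(m-1)^2$ independent relations on at most $2m^2=N_d$ points. Definition 1 allows at most

$$\frac{2m^2d}{2d+1}=4dm=m(m-2)=(m-1)^2-1 .$$

This contradiction proves $(\rho\otimes\rho)(E)=0$.

*Step 3: construction of $\Gamma$.* Let $N_0$ consist of the points $a\in R$ with $\rho(E_a)>0$, together with the points that lie in two of the sets $v+\kappa\mathcal M$, $v\in\Lambda$. The first group is $\mathcal H^d$-null by Step 2, and the second is countable. So $N_0$ is a Borel $\mathcal H^d$-null set.

Let $\Gamma$ be the set of $(x,x')\in\mathcal M\times R$ such that:

1. $x+x'\notin\Lambda$;
2. $x'+\kappa(x-\kappa y)\notin N_0$ for every $y$ with $(x,y)$ admissible;
3. if $x'\notin N_0$, then $x'+x-\kappa y\notin E_{x'}$ for every such $y$.

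The excluded pairs form a finite union of projections of Borel sets, so $\Gamma$ is universally measurable. For fixed $x'$, condition 1 excludes countably many $x$. Conditions 2 and 3 each require $x-\kappa y$ to avoid a fixed $\mathcal H^d$-null set. Lemma 3(b) therefore gives (i).

For (ii), let $(x,x'),(y,y')\in\Gamma$ satisfy $x+x'=\kappa y+y'$. If $(x,y)$ is not admissible, then $\kappa=1$, $x=y$, and $x'=y'$. Otherwise, condition 2 for $(y,y')$ gives

$$x'=y'+\kappa(y-\kappa x)\notin N_0 .$$

Condition 3 for $(x,x')$ then gives $(x',y')\notin E$. So (10) fails for $a=x'$, $b=y'$ and this pair $(x,y)$. Its equation holds, and $x+x'\notin\Lambda$ by condition 1. Hence $v=x'-\kappa y\in\Lambda$. Since $x'\notin N_0$, we have $\ell(x')=v$, and (6) follows. □

### B.4 Proof of Theorem 1

*Proof.* Let $U'$ have the law of $JS'$ and be independent of $(A,S)$. Let $U$ have the law of $JS$ and be independent of $(A',S')$. By (2), the vectors $(A,S+U')$ and $(A',U+S')$ have the same law. Draw their common value first, and then draw $(A,S,U')$ and $(A',S',U)$ from their conditional laws given that value. This gives a coupling with

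$$A=A',\qquad S+U'=U+S'\quad\text{almost surely.}$$

Set $\kappa=-1$ for symmetric noise and $\kappa=1$ otherwise, and write $U=\kappa Y$. Each $Y^t$ has the law of a frame of $S$. Apply Lemma 2 to a set $R$ that carries all frames of $S'$ and $U'$. The components of $(S^t,U'^t)$ are independent, as are those of $(Y^t,S'^t)$. By Assumption 1, Lemma 2(i), and Fubini's theorem, both pairs lie in $\Gamma$ almost surely. They satisfy

$$S^t+U'^t=\kappa Y^t+S'^t. \tag{12}$$

**Symmetric noise.** Lemma 2(ii) gives $S'^t=S^t+V^t$ with $V^t=\ell(U'^t)\in\Lambda$. The vector $V$ is a function of $U'$, so it is independent of $(A,S)$. This proves (7).

**Arbitrary and reversible noise.** Now $\kappa=1$, and the summands in each frame may or may not be exchanged. We use test functions that take the same value in both cases.

Choose finite Borel partitions of $\mathbb R^q$ and $\mathbb R^p$. Let $u_0$ be a step function on the first and $u=(u_1,\dots,u_T)$ step functions on the second. Regard their values as $T+1$ blocks of indeterminates. For a label vector $\mathbf v\in(\Lambda\cup\{*\})^T$, put

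$$u_t^{\mathbf v}(x')=\begin{cases}\mathbf 1\{\ell(x')=v_t\}\,u_t(x'-v_t),&v_t\in\Lambda,\\ \mathbf 1\{\ell(x')=*\},&v_t=*.\end{cases}$$

Consider two distinct pairs in $\Gamma$ with $x+x'=y+y'$. Applying (6) in both orders gives $\ell(x')=\ell(y')=v\in\Lambda$, with $x'-v=y$ and $y'-v=x$. Hence

$$u_t(x)\,u_t^{\mathbf v}(x')=u_t(y)\,u_t^{\mathbf v}(y').$$

This also holds when the pairs coincide. Apply it to (12), multiply over $t$ and by $u_0(A)$, and take expectations. Independence gives the polynomial identity

$$P(u_0,u)\,Q^J_{\mathbf v}(u)=Q_{\mathbf v}(u_0,u)\,P^J(u), \tag{13}$$

where

$$P=\mathbb E\Big[u_0(A)\prod_tu_t(S^t)\Big],\qquad P^J=\mathbb E\prod_tu_t(U^t),$$
$$Q_{\mathbf v}=\mathbb E\Big[u_0(A')\prod_tu_t^{\mathbf v}(S'^t)\Big],\qquad Q^J_{\mathbf v}=\mathbb E\prod_tu^{\mathbf v}_t(U'^t).$$

We claim that $P$ and $P^J$ are coprime for all partitions that refine some fixed pair of partitions. Both polynomials are homogeneous of degree one in each of their blocks, and both equal one when all step functions equal one. A factorization of either polynomial therefore splits its blocks into two groups. After normalization, the factors are the polynomials of the two marginal laws, so the two groups of discretized variables are independent. A common factor cannot involve $u_0$, because $P^J$ does not.

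*Arbitrary noise.* A nonconstant common factor gives a nonempty set $I$ of discretized frames that is independent of the other frames and $A$. Since $g$ is injective, $(\mathrm C_J)$ holds for $S$ as well as $Z$. For each of the finitely many $I$, the failure of independence is witnessed by two measurable rectangles. Any partitions that resolve these rectangles exclude a common factor.

*Reversible noise.* Setting $u_0=1$ shows that a common factor divides both $P(1,u_1,u_2)$ and $P^J=P(1,u_2,u_1)$. If the factor is bilinear, these two polynomials are proportional and hence equal. If it is linear, the discretized frames are independent and have the same marginal law. In both cases the discretized pair is exchangeable. By $(\mathrm C_J)$, some rectangle witnesses non-exchangeability, and any partition that resolves it excludes a common factor.

This proves the claim. By (13) and unique factorization, $P$ divides $Q_{\mathbf v}$. The degree of $P$ is $T+1$. The degree of $Q_{\mathbf v}$ is at most $T+1$ minus the number of stars in $\mathbf v$. Therefore

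$$Q_{\mathbf v}=c_{\mathbf v}P$$

for a constant $c_{\mathbf v}$, which is zero if $\mathbf v$ contains a star.

Put $V=(\ell(S'^1),\dots,\ell(S'^T))$. Setting all step functions equal to one shows that $c_{\mathbf v}=\mathbb P(V=\mathbf v)$, whatever the partitions. In particular $V\in\Lambda^T$ almost surely. For $\mathbf v\in\Lambda^T$ we have obtained

$$\mathbb E\Big[\mathbf 1\{V=\mathbf v\}\,u_0(A')\prod_tu_t(S'^t-V^t)\Big]=\mathbb P(V=\mathbf v)\ \mathbb E\Big[u_0(A)\prod_tu_t(S^t)\Big].$$

By refining the partitions, we may take the $u_t$ to be arbitrary Borel indicators. Hence $(A',S'-V)$ is independent of $V$ and has the law of $(A,S)$. This is (7). □

### B.5 Proof of Corollary 1

*Proof.* By Lemma 3(b), $S^t$ gives no mass to $\mathcal H^d$-null sets, and so neither does $S^t+V^t$. This proves (a). Part (b) follows because variances of independent vectors add.

For (c), let $v$ be an atom of some $V^t$. The support of $S'^t$ contains $g(\mathbb R^d)+v$, so $g(\mathbb R^d)+v\subseteq g'(\mathbb R^d)$. The map $h=(g')^{-1}\circ(g+v)$ is a continuous injection of $\mathbb R^d$ into itself with closed image. By invariance of domain it is an open map, so it is a homeomorphism onto $\mathbb R^d$. Thus $g(\mathbb R^d)+v=g'(\mathbb R^d)$.

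If two different vectors $v$ arose in this way, $g(\mathbb R^d)$ would be invariant under a translation $e\ne0$. Then $k=g^{-1}\circ(g+e)$ would be a homeomorphism. Since $\mathcal D$ is open and dense, $\mathcal D\cap k^{-1}(\mathcal D)$ would be infinite, contrary to Lemma 3(a). Hence $V=(v,\dots,v)$ almost surely. Applying $(g')^{-1}$ to each frame in (7) gives (8). □

### B.6 Proof of Theorem 2

*Proof.* Fix $n\le N_d$ and a matrix $C\in\mathbb Q^{k\times n}$ of rank $k>nd/(2d+1)$. On the open set of $(W,z_1,\dots,z_n)$ with distinct $z_i\in\mathcal D$, consider the $kp$ equations

$$\sum_{i=1}^nC_{ji}\big(g_0(z_i)+W\phi(z_i)\big)=0,\qquad j=1,\dots,k.$$

By flexibility, the $k$ vectors $\sum_iC_{ji}\phi(z_i)$ are linearly independent. The derivative of the system in $W$ is therefore surjective. Its solution set is a smooth manifold of dimension $pM+nd-kp$, which is less than $pM$ because $p\geq2d+1$. The projection of this manifold onto $W$ has Lebesgue measure zero. A countable union over $n$ and $C$ completes the proof. □

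### B.7 From the Clean Law to the Sparse Graph

**Lemma 4.** *Let $\theta_\star$ be as in Theorem 3. Suppose $\theta\in\mathcal K$, $|G(\theta)|\le|G^\star|$, and $\psi'=\psi_\theta$ satisfies* (2)*. After relabeling the coordinates of $\theta$, we have $G(\theta)=G^\star$. Moreover, there are an alignment $h$ and a vector $v$ such that $g_\theta\circ h=g+v$, $f_\theta^h=f$, and $\pi_\theta=h_\#\pi$.*

*Proof.* Bi-Lipschitz maps on $\mathbb R^d$ have closed $d$-dimensional images, so Corollary 1(c) provides $v$ and a homeomorphism $h$ satisfying (8). For $w=(z,a)$, put $\bar f(w)=f_\theta(h(z),a)$. Comparing conditional laws in (8) gives

$$h_\#\mathcal N(f(w),I_d)=\mathcal N(\bar f(w),I_d). \tag{14}$$

This holds for $\mathsf P$-almost every $w$, and then for all $w$ by continuity.

Likelihood ratios are preserved by the bijection $h$. Fixing $w_0$, we obtain constants $c(w)$ such that

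$$(f(w)-f(w_0))^\top y=(\bar f(w)-\bar f(w_0))^\top h(y)+c(w)\qquad\text{for all }y .$$

The span of the vectors $f(w)-f(w_0)$ contains the Jacobian columns and the action differences in Assumption 2. Every coordinate has a parent, so this span is $\mathbb R^d$. Thus $y$ is an affine function of $h(y)$, and $h(y)=By+b$ with $B$ invertible. Equation (14) now gives $BB^\top=I_d$ and $\bar f=Bf+b$.

Since $\det B\ne0$, we can relabel the coordinates of $\theta$ so that every $B_{ii}\ne0$. Let $B_i$ be column $i$ of $B$. We have

$$D_zf_\theta(h(z),a)=B\,D_zf(z,a)\,B^\top .$$

By Assumption 2, $B_iB_j^\top$ is supported on $G_z(\theta)$ for every edge $(i,j)$ of $G_z^\star$. Similarly, $B_i$ is supported on column $k$ of $G_a(\theta)$ for every edge $(i,k)$ of $G_a^\star$. The diagonal of $B$ is nonzero, so $G^\star\subseteq G(\theta)$. The bound on the number of edges gives equality.

Write $i\preceq l$ if the latent parents, auxiliary parents, and children of $i$ are among those of $l$. The same support statements show that $B_{li}\ne0$ implies $i\preceq l$. This relation is reflexive and transitive, so matrices with this support form an algebra containing the identity. That algebra contains $B^{-1}=B^\top$. Hence $B_{li}\neq0$ also implies $l\preceq i$, and $h$ is an alignment. □

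### B.8 Proof of Theorem 3

*Proof. Step 1: sampling error.* Let $\mathcal C$ be (4) with $\widehat\chi_n$ replaced by the characteristic function $\chi$ of $(A,X)$. Since $|\psi_\theta|\le1$,

$$\sup_{\theta}|\mathcal C_n(\theta)-\mathcal C(\theta)|\le\xi_n:=\|\widehat\chi_n-\chi\|_{L^2(\gamma)}+\|(\widehat\chi_n-\chi)(0,Js)\|_{L^2(\gamma)} .$$

We have $\mathbb E\xi_n\le2n^{-1/2}$, and changing one window changes $\xi_n$ by at most $4/n$. McDiarmid's inequality gives $\xi_n\le\delta:=2n^{-1/2}+\tau$ with probability at least $1-e^{-n\tau^2/8}$. We work on this event.

*Step 2: removal of the noise.* Put

$$\Delta_\theta(\alpha,s)=\psi(\alpha,s)\psi_\theta(0,Js)-\psi(0,Js)\psi_\theta(\alpha,s).$$

Then $\mathcal C(\theta)=\|\psi_\epsilon\Delta_\theta\|_{L^2(\gamma)}$. In particular $\mathcal C(\theta_\star)=0$, so $\theta_\star$ is feasible. Every solution of (5) therefore has $|G(\widehat\theta)|\le|G^\star|$ and $\mathcal C(\widehat\theta)\le2\delta$.

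For $\|s\|\le1/(2r)$, the quantile condition gives $\operatorname{Re}\psi_\epsilon(s)\ge\frac78\cos\frac12-\frac18>\frac12$. Define

$$\overline{\mathcal C}(\theta)=\big\|\Delta_\theta\,\mathbf 1\{\|s\|\le1/(2r)\}\big\|_{L^2(\gamma)} .$$

This function does not involve the noise law, and $\overline{\mathcal C}(\widehat\theta)\le4\delta$.

*Step 3: compactness.* It remains to find $c>0$ such that (9) holds for every $\theta\in\mathcal K$ with $|G(\theta)|\le|G^\star|$ and $\overline{\mathcal C}(\theta)\le4c$. If there is no such $c$, there is a sequence $\theta_k$ that violates (9), with $|G(\theta_k)|\le|G^\star|$ and $\overline{\mathcal C}(\theta_k)\to0$.

By the Arzelà–Ascoli and Prokhorov theorems, a subsequence converges to some $\theta\in\mathcal K$. The functions converge locally uniformly and the laws converge weakly. The characteristic functions then converge pointwise, so $\overline{\mathcal C}(\theta)=0$. All signals in $\mathcal K$ have an exponential moment. Thus $\Delta_\theta$ is analytic in $s$ and vanishes identically.

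An edge of $\theta$ is witnessed by two inputs at which a mechanism takes different values. Hence $G(\theta)\subseteq G(\theta_k)$ for large $k$, and $|G(\theta)|\le|G^\star|$. Lemma 4 applies to $\theta$. After the relabeling it provides, $G^\star=G(\theta)\subseteq G(\theta_k)$, and the bound on edges gives $G(\theta_k)=G^\star$.

Let $h$ and $v$ be given by Lemma 4. Local uniform convergence and uniform linear growth give $f^h_{\theta_k}\to f$ in $L^2(\mathsf P)$ and $g_{\theta_k}\circ h\to g+v$ in $L^2(\pi)$. The uniform exponential moment bound gives $W_2((h^{-1})_\#\pi_{\theta_k},\pi)\to0$. Since $B$ is orthogonal, the aligned innovation is standard Gaussian and $f^h_{\theta_k}$ is $L$-Lipschitz. Coupling the initial states optimally and using a common innovation yields

$$\mathfrak D(\theta_k,h)\le(1+L)\,W_2\big((h^{-1})_\#\pi_{\theta_k},\pi\big)+\big\|f^h_{\theta_k}-f\big\|_{L^2(\mathsf P)}\longrightarrow0 .$$

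So $\theta_k$ satisfies (9) for large $k$, which is a contradiction. □

### B.9 Proofs of Propositions 1–3

*Proof of Proposition 1.* We have $f(Z^1,A)=\mathbb E[Z^2\mid Z^1,A]$, where $f$ is continuous and $\mathsf P$ has full support. Independence of the block $I=\{1\}$ would make $f$ constant in $z$. Independence of $I=\{2\}$ would make it constant. Independence of $I=\{1,2\}$ would make it constant in $a$. An edge in each graph excludes all three cases.

Now suppose there are no actions and $(Z^1,Z^2)$ is exchangeable. Then $\pi$ is the law of $Z^2$, so it has a smooth positive density. Equating the logarithms of the joint density at $(z,z')$ and $(z',z)$ gives

$$z'^\top f(z)-z^\top f(z')=c(z)-c(z')$$

for a $C^1$ function $c$. Mixed differentiation gives $Df(z)=Df(z')^\top$ for all $z,z'$. So $Df$ is constant and symmetric. □

*Proof of Proposition 2.* For arbitrary noise, let $I$ be an independent block. For reversible noise, let $I=\{1,2\}$. For $t\in I$, set $S'^t=0$ and $\epsilon'^t=\epsilon^t+S^t$. Leave the other frames unchanged. The new noise is $J$-invariant and independent of $(A,S')$, so this is a $d$-dimensional explanation. Its frames in $I$ are constant, whereas no frame of $S+V$ has an atom. □

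*Proof of Proposition 3.* Let $\mathcal F$ be the set of analytic functions $F:\mathbb R^d\to\mathbb R$ with $\|\nabla F\|\le2$ and $F(z)\ge\|z\|/2-C$ for some constant $C$. For $F\in\mathcal F$, put $g_F(z)=(z,F(z))$. Let $A$ be uniform on $\{-1,1\}$. Given $A=a$, let $Z$ have density proportional to

$$\Big(1+\frac a3\,\partial_1F(z)\Big)e^{-F(z)} .$$

This density is positive and has an exponential moment. Its normalizing constant does not depend on $a$, since $\int\partial_1F\,e^{-F}=0$. The density does depend on $a$, since $\partial_1F\not\equiv0$. So $(\mathrm C_J)$ holds.

For $(s,u)\in\mathbb R^d\times\mathbb R$, integration by parts gives

$$\int\partial_1F\;e^{is^\top z-(1-iu)F}\,dz=\frac{is_1}{1-iu}\int e^{is^\top z-(1-iu)F}\,dz .$$

Let $\psi_F$ be the marginal characteristic function of $S_F=g_F(Z)$. The conditional characteristic function given $A=a$ is then

$$\psi_F(s,u)\Big(1+\frac a3\cdot\frac{is_1}{1-iu}\Big).$$

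The second factor does not depend on $F$. Take any $F'\in\mathcal F$ whose graph is not a translate of the graph of $F$. With independent copies $\widetilde S_F$ and $\widetilde S_{F'}$, we obtain

$$(A,\ S_F+\widetilde S_{F'})\overset d=(A,\ S_{F'}+\widetilde S_F).$$

Thus the signal $S_F$ with noise $\widetilde S_{F'}$ is also explained by the signal $S_{F'}$ with noise $\widetilde S_F$. If (7) held, the graph of $F'$ would contain a translate of the graph of $F$ and would therefore equal it. So (7) fails.

Finally, let $F_0(z)=\sqrt{1+\|z\|^2}$, and consider any analytic decoder sufficiently close to $g_{F_0}$ in the uniform $C^1$ distance. Its first $d$ coordinates form an analytic diffeomorphism of $\mathbb R^d$ close to the identity. After this change of latent coordinates, the decoder equals $g_F$ for some $F\in\mathcal F$, and the construction applies. □
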